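# The universality threshold of the spherical random perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the spherical perceptron with i.i.d. pattern entries of mean zero and variance one, we prove that the Gaussian formula for the limiting pressure holds for every bounded continuous potential if and only if the density is at most an explicit relative-entropy threshold. The threshold is 1 for symmetric ±1 entries, is finite for every non-Gaussian law, and is positive exactly when an entry has tail $O(\ell^{-4}\log\ell)$. Above it we construct a smooth potential whose pressure exceeds even the Gaussian annealed bound. For bounded entries, and for entries that are not sub-Gaussian, the same threshold marks the onset of first-order transitions of the upper limiting pressure.

## 1 Introduction and statement

The pressure of the spherical perceptron with Gaussian patterns is given by a variational formula for every bounded continuous potential [19]. For other patterns, a configuration can put a macroscopic share of its length on one coordinate and thereby see the law of the entries. We determine exactly how far the formula survives this possibility.

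Let $\nu$ be a probability measure on $\mathbb R$ with mean zero and variance one, and let $\gamma=N(0,1)$. Throughout, $\xi\sim\nu$ and $G\sim\gamma$ are independent, and $\mu(f)=\int f\,d\mu$. Fix $\alpha>0$, put $M=\lfloor\alpha N\rfloor$, and let $X$ be an $M\times N$ matrix with i.i.d. entries of law $\nu$ and rows $X_a$. For $f\in C_b(\mathbb R)$ define
$$
p_N^\nu(f)=\frac1N\log\int\exp\Big(\sum_{a=1}^Mf(X_a\cdot x)\Big)\,d\sigma_N(x),\qquad P_\nu(f)=\limsup_{N\to\infty}\mathbb Ep_N^\nu(f),
$$
where $\sigma_N$ is the uniform probability measure on the unit sphere. A potential $\phi$ at inverse temperature $\beta$ corresponds to $f=\beta\phi$.

For nondecreasing $m:[0,1]\to[0,1]$, put $D_m(t)=\int_t^1m$ and
$$
S(m)=\frac12\int_0^1\Big(\frac1{D_m(t)}-\frac1{1-t}\Big)dt,\qquad
V_f(m)=\sup_v\mathbb E\Big[f\Big(B_1+\int_0^1mv\,dt\Big)-\frac12\int_0^1mv^2\,dt\Big].
$$
Here $B$ is Brownian motion and $v$ ranges over progressively measurable controls of finite cost. The Gaussian theorem [19, Theorem 1] states that
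$$
\lim_{N\to\infty}\mathbb Ep_N^\gamma(f)=P(f):=\inf_m\{\alpha V_f(m)+S(m)\},\qquad f\in C_b(\mathbb R).\tag{1}
$$
Jensen's inequality gives $\alpha\gamma(f)\le P(f)\le\alpha\log\gamma(e^f)$.

Let $\nu_t$ be the law of $\sqrt t\,\xi+\sqrt{1-t}\,G$, and write $\mathrm{KL}$ for relative entropy. With $1/0=\infty$, set
$$
\kappa(t)=\mathrm{KL}(\nu_t\,|\,\gamma),\qquad J(t)=\frac{-\log(1-t)-t}{2},\qquad \alpha_*(\nu)=\inf_{0<t<1}\frac{J(t)}{\kappa(t)}.\tag{2}
$$

We also ask whether some other formula of the same type could replace (1). Following the variational principle of Aizenman, Sims and Starr [2], say that a functional has *cavity form* if on $C_c^\infty(\mathbb R)$ it equals
$$
f\longmapsto\inf_{\theta}\{\alpha\,\mathbb E\log\Lambda_\theta(e^f)+S_\theta\}.\tag{3}
$$
Here $(\Lambda_\theta,S_\theta)$ is any family of random probability measures on $\mathbb R$ and real numbers. It may depend on $\alpha$ and $\nu$, but not on $f$. The functional $P$ has this form [19, Section 3].

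**Theorem 1.** *For every $\nu$ of mean zero and variance one and every $\alpha>0$, the following are equivalent.*

*(i) $\alpha\le\alpha_*(\nu)$.*

*(ii) For every $f\in C_b(\mathbb R)$, $p_N^\nu(f)\to P(f)$ in expectation and in probability.*

*(iii) $P_\nu$ has cavity form.*

*(iv) $P_\nu(f)\le\alpha\log\gamma(e^f)$ for every $f\in C_c^\infty(\mathbb R)$.*

*If $\alpha>\alpha_*(\nu)$, then for some $s<1$, a smooth compactly supported truncation $f$ of $\log(d\nu_s/d\gamma)$ satisfies*
$$
\liminf_{N\to\infty}\mathbb Ep_N^\nu(f)>\alpha\log\gamma(e^f)\ge P(f).
$$

The next result evaluates the threshold. Put
$$
T(\nu)=\sup_{\ell\ge2}\frac{\ell^4\,\mathbb P(|\xi|>\ell)}{\log\ell}\in[0,\infty].
$$

**Theorem 2.** *Let $\nu$ have mean zero and variance one.*

*(a) $\alpha_*(\nu)=\infty$ if and only if $\nu=\gamma$.*

*(b) If the atoms of $\nu$ have total mass $p>0$, then $\alpha_*(\nu)\le1/p$. For the uniform law on $\{-1,1\}$, $\alpha_*(\nu)=1$.*

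*(c) There are absolute constants $c,C>0$ such that*
$$
\frac c{1+T(\nu)}\le\min\{1,\alpha_*(\nu)\}\le\frac C{1+T(\nu)}.
$$

Thus the formula holds for ±1 patterns and all bounded continuous potentials precisely up to density one. Matching more Gaussian moments need not help: Gauss–Hermite quadrature laws match any prescribed number, yet have $\alpha_*\le1$. The standardized Student law has $\alpha_*=0$ with three degrees of freedom. With four it has $\alpha_*>0$, although its fourth moment is infinite.

The threshold also governs the order of phase transitions. For this we assume that
$$
\mathbb Ee^{c\xi^2}<\infty\ \text{ for some }c>\tfrac12,\qquad\text{or}\qquad \mathbb Ee^{c\xi^2}=\infty\ \text{ for every }c>0.\tag{4}
$$
Every bounded law satisfies the first alternative.

**Theorem 3.** *If $\alpha\le\alpha_*(\nu)$, then $\beta\mapsto P_\nu(\beta\phi)$ is continuously differentiable for every $\phi\in C_b(\mathbb R)$. If $\alpha>\alpha_*(\nu)$ and (4) holds, there is $\phi\in C_c^\infty(\mathbb R)$ such that $P_\nu(\beta\phi)=P(\beta\phi)$ for $0\le\beta\le1$, while the right derivative of $P_\nu(\beta\phi)$ at $\beta=1$ is strictly larger than the left derivative.*

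Finally, let $\mathrm{GS}_N^\nu(\phi)=N^{-1}\max_{\|x\|_2=1}\sum_a\phi(X_a\cdot x)$.

**Corollary 4.** *Suppose $\mathbb E\xi^4<\infty$ and $\alpha\le\alpha_*(\nu)$. For every continuous $\phi$ with $\phi(y)=o(y^2)$ as $|y|\to\infty$,*
$$
\mathrm{GS}_N^\nu(\phi)-\mathrm{GS}_N^\gamma(\phi)\to0\quad\text{in probability}.
$$
*In particular, for $1\le r<2$, the ratio of $\|X\|_{\ell_2\to\ell_r}$ to its Gaussian counterpart tends to one in probability. For symmetric ±1 entries and every $\alpha>1$, the displayed convergence fails for some $\phi\in C_c^\infty(\mathbb R)$.*

The threshold concerns all potentials at once, and a particular potential can remain universal beyond it. We do not evaluate the pressure in general above the threshold, or prove that it converges there. This is why $P_\nu$ is defined as an upper limit.

**Earlier universality results.** Gardner posed the storage problem for ±1 patterns [12], whereas (1) and the related formulas discussed by Chen and Mourrat [7] concern Gaussian ones. Montanari and Saeed prove universality of empirical risk minima over delocalized configurations [17, Theorem 1]. Their Example 2 shows failure on the whole sphere for ±1 entries above an unspecified density. Chen and Sen show that the $\ell_2\to\ell_1$ norm of a ±1 matrix is not universal for $\alpha>(1-\sqrt{2/\pi})^{-2}\approx24.5$, and give a sufficient condition for failure for other laws and exponents [8, Theorem 1.8 and Example 1.10]. These are the closest earlier results, and localization as a cause of failure is already present in them. We locate the failure exactly and prove universality on the whole sphere up to that point. For spherical mixed $p$-spin models the situation is different, since tail conditions alone decide universality [15, 22].

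**Planting and entropy methods.** The function $\alpha\kappa-J$ is familiar from inference. It is the replica-symmetric potential for learning one hidden non-Gaussian direction [21]; see [14] for rigorous bounds and [4] for the rigorous analogue in generalized linear models. The principle that a planted model resembles the null model when quenched and annealed pressures agree is also established [1, 9]. Proposition 7 is a form of this criterion, which we derive from (1) using Föllmer's drift [11, 16]. The weight $1/D_m$ in that derivation comes from the control duality of Montanari and Zhou [18]. Our reduction to finitely many columns combines Lindeberg replacement [6] with a covering of the sphere in the spirit of Sawhney and Sellke [22].

**The difficulty and the approach.** Lindeberg replacement handles only the columns on which a configuration is small. A bounded number of non-Gaussian columns remain, and each could change the pressure at leading order. Once the other columns are Gaussian, however, a random rotation turns a remaining column into a hidden direction without changing the partition function. The likelihood ratio of this hidden-direction model is itself a Gaussian perceptron partition function, with potential $\log(d\nu/d\gamma)$. Because (1) allows arbitrary potentials, it applies to a smoothed version of this one. The Gaussian formula therefore determines its own range of universality.

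**Plan of the proof.** Sections 2 and 3 reduce the problem to finitely many non-Gaussian columns. Section 4 extracts the entropy criterion from (1), and Sections 5 and 6 prove the two directions of Theorem 1. Sections 7, 8 and 9 prove Theorem 2, Theorem 3 and Corollary 4.

## 2 Concentration and replacement preliminaries

We need estimates that remain valid on a part of the sphere. For a Borel set $A$ with $\sigma_N(A)>0$, write
$$
F(X,f;A)=\log\int_A\exp\Big(\sum_af(X_a\cdot x)\Big)\,d\sigma_N(x),
$$
omitting $A$ when it is the whole sphere. Let $\langle\cdot\rangle$ be the associated Gibbs average, and $\langle\cdot\rangle_{-a}$ the average with row $a$ deleted. In this section the entries of $X$ are independent, but different columns may have different laws. We put $\|f\|_{C^3}=\max_{0\le j\le3}\|f^{(j)}\|_\infty$.

### 2.1 Concentration and row removal

Replacing a row changes $F$ by at most $2\|f\|_\infty$. The bounded-difference inequality [5, Chapter 6] gives
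$$
\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le\tfrac12\lambda^2M\|f\|_\infty^2,\qquad\lambda\in\mathbb R.\tag{5}
$$
Suppose (5) holds under some matrix law $\mathbb P$, and let $\mathbb P'$ be any other law. Apply the entropy inequality $\mathbb E_{\mathbb P'}Z\le\mathrm{KL}(\mathbb P'|\mathbb P)+\log\mathbb E_{\mathbb P}e^Z$ to $Z=\lambda(F-\mathbb E_{\mathbb P}F)$ and optimize in $\lambda$. This gives
$$
|\mathbb E_{\mathbb P'}F-\mathbb E_{\mathbb P}F|\le\|f\|_\infty\sqrt{2M\,\mathrm{KL}(\mathbb P'\,|\,\mathbb P)}.\tag{6}
$$

If $\|f\|_\infty\le K$, the density of $\langle\cdot\rangle$ with respect to $\langle\cdot\rangle_{-a}$ lies in $[e^{-2K},e^{2K}]$. Let $\mathcal L_x$ be the law of $X_a\cdot x$ for fixed $x$. Deleting row $a$, integrating it out, and restoring it gives, for bounded $g\ge0$,
$$
e^{-4K}\,\mathbb E\langle\mathcal L_x(g)\rangle\le\mathbb E\langle g(X_a\cdot x)\rangle\le e^{4K}\,\mathbb E\langle\mathcal L_x(g)\rangle.\tag{7}
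$$
As in [19, Section 8], interpolate linearly between potentials $f,\tilde f$ bounded by $K$. Then (7) and Chebyshev's inequality give, for every $R>0$,
$$
|\mathbb Ep_N^\nu(f)-\mathbb Ep_N^\nu(\tilde f)|\le\alpha e^{4K}\Big(\sup_{|y|\le R}|f(y)-\tilde f(y)|+2KR^{-2}\Big).\tag{8}
$$
By (5) and (8), it suffices to prove statement (ii) of Theorem 1 in expectation and for $f\in C_c^\infty$.

### 2.2 Gaussian columns

Suppose $n$ of the columns are standard Gaussian, and take the Gibbs measure on the whole sphere. Under $\mathbb E\langle\cdot\rangle$, the corresponding block of $x$ is rotation invariant and has length at most one. For each index $i$ in the block, the spherical cap bound [3, Lemma 2.2] yields
$$
\mathbb E\langle\mathbf 1\{|x_i|\ge r\}\rangle\le2e^{-nr^2/2}.\tag{9}
$$
Consequently, if $k$ and $\delta>0$ are fixed and all columns $i>k$ are Gaussian, then
$$
\mathbb EF(X,f;A)=\mathbb EF(X,f)+o(N),\qquad A=\{x:\ |x_i|\le\delta\text{ for all }i>k\}.\tag{10}
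$$
Indeed, (9) gives $\langle\mathbf 1_A\rangle\ge1/2$ outside an event of exponentially small probability. On that event we still have $\langle\mathbf 1_A\rangle\ge e^{-2M\|f\|_\infty}\sigma_N(A)$, and $\sigma_N(A)\to1$.

### 2.3 Replacement on small coordinates

Put
$$
\omega(\delta)=\mathbb E[\xi^2\min(1,\delta|\xi|)]+\mathbb E[G^2\min(1,\delta|G|)].
$$
This function is nondecreasing, is bounded by 2, and tends to zero as $\delta\downarrow0$.

**Lemma 5 (Column replacement).** *Let $\|f\|_{C^3}\le K$. Suppose the columns indexed by $\mathcal J$ have entries of law $\nu$, and obtain $\tilde X$ by replacing them with independent standard Gaussian columns. If $\max_{i\in\mathcal J}|x_i|\le\delta$ and $\sum_{i\in\mathcal J}x_i^2\le\rho$ on $A$, then*
$$
|\mathbb EF(X,f;A)-\mathbb EF(\tilde X,f;A)|\le C_KM\rho\,\omega(\delta).
$$
*The constant $C_K$ depends only on $K$ and tends to zero as $K\downarrow0$.*

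*Proof.* Let $\psi(y)$ be $F$ as a function of the entry $(a,i)$, where $i\in\mathcal J$. With the derivatives of $f$ evaluated at $X_a\cdot x$ and all moments taken under the Gibbs measure,
$$
\psi''=\langle x_i^2f''\rangle+\mathrm{Var}(x_if'),
$$
$$
\psi'''=\langle x_i^3f'''\rangle+3\,\mathrm{Cov}(x_i^2f'',x_if')+\big\langle(x_if'-\langle x_if'\rangle)^3\big\rangle.
$$
Hence $|\psi''|\le(K+K^2)\langle x_i^2\rangle$ and $|\psi'''|\le\delta(K+6K^2+2K^3)\langle x_i^2\rangle$. For every $y$ we also have $\langle x_i^2\rangle\le e^{2K}\langle x_i^2\rangle_{-a}$. The second-order Taylor remainder of $\psi$ at zero is therefore at most
$$
C_K\langle x_i^2\rangle_{-a}\,y^2\min(1,\delta|y|),\qquad C_K=e^{2K}(K+6K^2+2K^3).
$$
The first two moments of $\nu$ and $\gamma$ agree, so replacing this entry costs at most $C_K\omega(\delta)\mathbb E\langle x_i^2\rangle_{-a}$. Replace the entries row by row. The average $\langle\cdot\rangle_{-a}$ does not change while row $a$ is treated, so the total cost of that row is at most $C_K\rho\,\omega(\delta)$. ∎

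## 3 Reduction to finitely many columns

A unit vector has few large coordinates, and the number of ways to locate them is negligible on the exponential scale. For a law $\pi$, let $p_{N,k}^\pi(f)=N^{-1}\mathbb EF(X,f)$, where the first $k$ columns of $X$ have entries of law $\pi$ and the others are standard Gaussian.

**Proposition 6 (Finite-column reduction).** *Fix $f\in C_c^\infty$ with $\|f\|_{C^3}\le K$, an integer $k\ge0$, and $s\in(0,1)$. Put $\delta_k=(k+1)^{-1/2}$. As $N\to\infty$,*
$$
p_{N,k}^\nu(f)-o(1)\le\mathbb Ep_N^\nu(f)\le p_{N,k}^\nu(f)+\alpha C_K\omega(\delta_k)+o(1),\tag{11}
$$
$$
p_{N,1}^{\nu_s}(f)\le p_{N,1}^\nu(f)+o(1).\tag{12}
$$

The case $k=0$ gives $\liminf_N\mathbb Ep_N^\nu(f)\ge P(f)$ at every density.

*Proof. Lower bound.* In the model with $k$ columns of law $\nu$, restrict to the set $A$ in (10). By Lemma 5, changing the remaining columns to law $\nu$ costs at most $C_KM\omega(\delta)$. Remove the restriction, which only increases $F$. Then let $N\to\infty$ and $\delta\downarrow0$.

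*Upper bound.* For $|I|=k$, let $A_I=\{x:|x_i|\le\delta_k\text{ for all }i\notin I\}$. Choosing $I$ to index the $k$ largest coordinates shows that these sets cover the sphere. There are at most $N^k$ of them, and the variables $F(X,f;A_I)$ have a common law. By (5),
$$
\mathbb EF(X,f)\le\mathbb EF(X,f;A_{\{1,\dots,k\}})+k\log N+K\sqrt{2Mk\log N}.
$$
Apply Lemma 5 to the columns $i>k$, and remove the restriction.

*Smoothing.* Let $\boldsymbol\xi$ and $\mathbf g$ be the first two columns in the model defining $p^\nu_{N,1}$. The rotation that replaces them by
$$
\mathbf z=\sqrt s\,\boldsymbol\xi+\sqrt{1-s}\,\mathbf g,\qquad \mathbf z'=-\sqrt{1-s}\,\boldsymbol\xi+\sqrt s\,\mathbf g
$$
does not change $F$. Substituting a fresh Gaussian column for $\mathbf z'$ gives the model defining $p_{N,1}^{\nu_s}$. On the set $A$ in (10), with $k=1$, this substitution changes $\mathbb EF$ by at most $2KM\delta$. Now (10) gives (12) as $\delta\downarrow0$. ∎

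## 4 An entropy criterion for the Gaussian formula

We next test $P$ against the smoothed entry law. Besides (1), we use the following facts from [19, Section 3], valid for $f\in C_c^\infty$.

The infimum in (1) may be restricted to step functions $m$ that equal 1 near 1. For these, $V_f(m)=\Phi(0,0)$, where
$$
\partial_t\Phi+\tfrac12\partial_{yy}\Phi+\tfrac12m(t)(\partial_y\Phi)^2=0,\qquad\Phi(1,\cdot)=f.
$$
The function $\Phi$ is given by the Cole–Hopf recursion and has bounded first and second space derivatives. Moreover $V_f(m)=\mathbb E\log\Lambda_m(e^f)$, where $\Lambda_m$ is a random mixture of Gaussian laws that does not depend on $f$. This last identity is the cavity form of $P$.

A direct computation gives
$$
\mathrm{KL}\big(N(\sqrt t\,y,1-t)\,\big|\,\gamma\big)=\tfrac12ty^2+J(t).\tag{13}
$$
By convexity, $\kappa(t)\le J(t)+t/2<\infty$.

Fix $s\in(0,1)$, and put $\pi=\nu_s$ and $h=\log(d\pi/d\gamma)$. The function $h$ is smooth and $\pi$-integrable, with $\pi(h)=\kappa(s)$. Choose cutoffs $\chi_L\in C_c^\infty$ with $0\le\chi_L\uparrow1$, and put $h_L=\chi_Lh$. Since $|h_L|\le|h|$ and $e^{h_L}\le1+e^h$, dominated convergence gives
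$$
\pi(h_L)\to\kappa(s),\qquad e^{h_L}\to e^h\ \text{ in }L^1(\gamma).\tag{14}
$$
We will also use that $y\mapsto\mathbb Ee^{h(\sqrt t\,y+\sqrt{1-t}\,G)}$ is the density $d\nu_{st}/d\gamma$. This follows from the symmetry of the Ornstein–Uhlenbeck semigroup.

**Proposition 7 (Entropy criterion).** *If $\alpha\kappa(st)\le J(t)$ for every $t\in(0,1)$, then*
$$
P(f)\ge\alpha\big(\pi(f)-\kappa(s)\big)\qquad\text{for all }f\in C_c^\infty.\tag{15}
$$
*Otherwise, $\limsup_{L\to\infty}P(h_L)<0$.*

*Proof. The Föllmer drift.* If $Z=\sqrt s\,\xi+\sqrt{1-s}\,G$, then $h'(Z)=Z-\mathbb E[G\,|\,Z]/\sqrt{1-s}$. Thus $\pi(h')=0$ and $\pi(h'^2)<\infty$. Let $(Y_t)_{t\le1}$ have density $e^{h(Y_1)}$ with respect to Wiener measure, with augmented filtration $(\mathcal F_t)$. Then $u_t=\mathbb E[h'(Y_1)\,|\,\mathcal F_t]$ is a square-integrable martingale with $u_0=0$.

Föllmer's theorem [11, 16], in the martingale form used in [10], says that $B_t=Y_t-\int_0^tu_r\,dr$ is an $(\mathcal F_t)$-Brownian motion. It also says that the relative entropy of $Y|_{[0,r]}$ with respect to Wiener measure is $\frac12\int_0^re(t)\,dt$, where $e(t)=\mathbb Eu_t^2$. The density of $Y|_{[0,r]}$ is $(d\nu_{sr}/d\gamma)(Y_r/\sqrt r)$, so
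$$
\kappa(sr)=\frac12\int_0^re(t)\,dt=\frac12\int_0^1(r-t)_+\,de(t),\qquad0<r\le1.\tag{16}
$$

*A control for every trial.* Let $m$ be a step trial equal to 1 near 1, and define
$$
v_t=\int_0^t\frac{1-r}{D_m(r)}\,du_r.
$$
The integrand is bounded. Integration by parts gives
$$
\int_0^1mv\,dt=\int_0^1D_m\,dv=\int_0^1(1-t)\,du_t=\int_0^1u_t\,dt.
$$
The controlled endpoint is therefore $Y_1\sim\pi$, whatever the trial. The Itô isometry gives the cost
$$
\mathbb E\int_0^1mv^2\,dt=\int_0^1\frac{(1-t)^2}{D_m(t)}\,de(t).
$$
By Itô's formula, the payoff of $v$ equals $\Phi(0,0)-\frac12\mathbb E\int_0^1m(v-\partial_y\Phi)^2dt$, with $\partial_y\Phi$ evaluated along the controlled path. This holds in any filtration for which $B$ is Brownian. Hence
$$
V_f(m)\ge\pi(f)-\frac12\int_0^1\frac{(1-t)^2}{D_m(t)}\,de(t).
$$

*Convexity.* On $[0,1)$ put
$$
w(t)=\frac{(1-t)^2}{D_m(t)}-(1-t).
$$
The map $(a,b)\mapsto a^2/b$ is jointly convex and nonincreasing in $b>0$, and $D_m$ is concave. Thus $w$ is convex. It vanishes near 1, so $w(t)=\int(r-t)_+\,\eta(dr)$ for a finite positive measure $\eta$ on $(0,1)$ whose support stays away from 1. Since $J(0)=J'(0)=0$ and $J''(t)=\frac12(1-t)^{-2}$,
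$$
S(m)=\frac12\int_0^1\frac{w(t)}{(1-t)^2}\,dt=\int J(r)\,\eta(dr).
$$
Combining this with (16) gives
$$
\alpha V_f(m)+S(m)\ge\alpha\big(\pi(f)-\kappa(s)\big)+\int\big(J(r)-\alpha\kappa(sr)\big)\,\eta(dr).
$$
Under the hypothesis the last integral is nonnegative, which proves (15).

*The converse.* Suppose $\alpha\kappa(st)>J(t)$. For $0<b\le1$, let $m=b$ on $[0,t)$ and $m=1$ on $[t,1]$. The Cole–Hopf recursion and (14) give
$$
\lim_{L\to\infty}\{\alpha V_{h_L}(m)+S(m)\}=\frac\alpha b\log\int\Big(\frac{d\nu_{st}}{d\gamma}\Big)^bd\gamma+\frac1{2b}\log\Big(1+\frac{bt}{1-t}\Big)+\frac12\log(1-t).
$$
The right side vanishes at $b=1$, where its left derivative is $\alpha\kappa(st)-J(t)>0$. It is therefore negative for some $b<1$. ∎

## 5 Universality up to the threshold

We now remove the remaining non-Gaussian columns one at a time and prove that (i) implies (ii).

Let $\mathbb Q$ be the standard Gaussian law on $M\times n$ matrices. For a law $\mu$ on $\mathbb R$, let $\mathbb P_\mu$ be the law of $WO$. Here $W$ has one column with i.i.d. entries of law $\mu$ and $n-1$ independent Gaussian columns, and $O$ is an independent Haar orthogonal matrix. For $g\in C_c^\infty$, write $\gamma^g=e^g\gamma/\gamma(e^g)$. Conditioning on $O$ and then averaging gives
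$$
\frac{d\mathbb P_{\gamma^g}}{d\mathbb Q}(W)=\frac{e^{F(W,g)}}{\gamma(e^g)^M}.\tag{17}
$$

Assume $\alpha\le\alpha_*(\nu)$, and fix $f\in C_c^\infty$, $k\ge1$ and $s\in(0,1)$. Then $\alpha\kappa(st)\le J(st)\le J(t)$, so (15) holds. Let $\mu_L=\gamma^{h_L}$. If $N-n$ is bounded, then $M-\lfloor\alpha n\rfloor$ is bounded too, and (1) and (17) give
$$
\frac1N\mathrm{KL}(\mathbb Q\,|\,\mathbb P_{\mu_L})\longrightarrow\varepsilon_L:=\alpha\log\gamma(e^{h_L})-P(h_L).
$$
By (14) and (15), $\varepsilon_L\to0$ as $L\to\infty$.

To compare $p^{\mu_L}_{N,j}(f)$ with $p^{\mu_L}_{N,j-1}(f)$ for $1\le j\le k$, condition on the first $j-1$ columns. As a function of the other $n=N-j+1$ columns, $F(X,f)$ is invariant under right multiplication by orthogonal matrices. The two conditional means are therefore its means under $\mathbb P_{\mu_L}$ and under $\mathbb Q$.

The same invariance shows that the law of $F$ under $\mathbb P_{\mu_L}$ is its law before the Haar rotation, when the rows are independent. Thus (5) holds under $\mathbb P_{\mu_L}$. Apply (6) with $\mathbb P=\mathbb P_{\mu_L}$ and $\mathbb P'=\mathbb Q$, and sum over $j$:
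$$
\limsup_{N\to\infty}|p_{N,k}^{\mu_L}(f)-P(f)|\le k\|f\|_\infty\sqrt{2\alpha\varepsilon_L}.
$$

Coupling the first $k$ columns entry by entry gives, uniformly in $N$,
$$
|p_{N,k}^{\mu_L}(f)-p_{N,k}^\nu(f)|\le2\alpha k\|f\|_\infty\,d_{\mathrm{TV}}(\mu_L,\nu_s)+\alpha k\|f'\|_\infty\big(1-\sqrt s+\sqrt{1-s}\big).
$$
The total variation distance tends to zero by (14). Sending $L\to\infty$ and then $s\uparrow1$ proves $p_{N,k}^\nu(f)\to P(f)$ for every $k$. Letting $k\to\infty$ in (11) proves (ii). Since $P$ has cavity form, (ii) implies (iii).

## 6 The lower bound above the threshold

Above the threshold, the hidden-direction model has relative entropy of order $N$. We convert that entropy into an excess of pressure, and then show that no functional of cavity form permits such an excess.

### 6.1 Construction of the potential

Assume $\alpha>\alpha_*(\nu)$, and choose $t_0$ with $\alpha\kappa(t_0)>J(t_0)$. For $t>t_0$ sufficiently close to $t_0$, the number $s=t_0/t$ satisfies $\alpha\kappa(st)>J(t)$. Use this $s$ in Section 4, and take $n=N$ in (17).

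For $f\in C_c^\infty$, data processing gives
$$
\mathrm{KL}(\mathbb P_\pi\,|\,\mathbb P_{\gamma^f})\le M\,\mathrm{KL}(\pi\,|\,\gamma^f)=M\big(\kappa(s)-\pi(f)+\log\gamma(e^f)\big).
$$
In particular these entropies are finite, including for $f=0$. By rotation invariance and (17),
$$
\begin{aligned}
Np_{N,1}^\pi(f)&=M\log\gamma(e^f)+\mathrm{KL}(\mathbb P_\pi\,|\,\mathbb Q)-\mathrm{KL}(\mathbb P_\pi\,|\,\mathbb P_{\gamma^f})\\
&\ge M\big(\pi(f)-\kappa(s)\big)+\mathrm{KL}(\mathbb P_\pi\,|\,\mathbb Q).
\end{aligned}\tag{18}
$$

We use (18) twice. First drop its last term and take $f=h_L$. After division by $N$, the resulting lower bound tends to zero as $L\to\infty$. By Proposition 7, $P(h_L)$ is eventually below a negative constant. Hence $\liminf_Np_{N,1}^\pi(h_L)>P(h_L)$ for some $L$. Inequality (6), with $\mathbb P=\mathbb Q$ and $\mathbb P'=\mathbb P_\pi$, now forces
$$
c_*:=\liminf_{N\to\infty}\frac1N\mathrm{KL}(\mathbb P_\pi\,|\,\mathbb Q)>0.
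$$
This constant does not depend on $L$.

Now keep the last term of (18), and use (11) and (12). For every $L$,
$$
\liminf_{N\to\infty}\mathbb Ep_N^\nu(h_L)\ge c_*+\alpha\big(\pi(h_L)-\kappa(s)\big).
$$
By (14), the right side tends to $c_*$ while $\alpha\log\gamma(e^{h_L})\to0$. A large $L$ gives the last assertion of Theorem 1. In particular, (iv) implies (i).

### 6.2 Exclusion of every cavity formula

It remains to show that (iii) implies (iv). Suppose $P_\nu$ is given by (3). For positive continuous $w$ bounded above and away from zero, define
$$
\Psi(w)=\inf_\theta\{\alpha\,\mathbb E\log\Lambda_\theta(w)+S_\theta\}.
$$
Then $\Psi(1)=P_\nu(0)=0$, so $\Psi$ is finite. It is concave, and $\Psi(cw)=\Psi(w)+\alpha\log c$ for $c>0$. Since $P_\nu(g)\ge P(g)\ge\alpha\gamma(g)$ for $g\in C_c^\infty$, we have $\Psi(w)\ge\alpha\gamma(\log w)$ whenever $\log w\in\mathbb R+C_c^\infty$.

Take $f\in C_c^\infty$ and $w=e^f/\gamma(e^f)$. For small $\varepsilon>0$, the function $w_\varepsilon=1-\varepsilon(w-1)$ belongs to this class, and $1=(w_\varepsilon+\varepsilon w)/(1+\varepsilon)$. Concavity and $\gamma(w)=1$ give
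$$
\varepsilon\Psi(w)\le-\Psi(w_\varepsilon)\le-\alpha\gamma(\log w_\varepsilon)=O(\varepsilon^2).
$$
Thus $\Psi(w)\le0$, which is (iv). This completes the proof of Theorem 1. ∎

## 7 Evaluation of the threshold

Theorem 2 concerns only the one-dimensional quantity (2). For part (a), note that $\kappa(t)=0$ for some $t\in(0,1)$ forces $\nu_t=\gamma$. Characteristic functions then give $\nu=\gamma$. The converse is immediate.

### 7.1 Atoms and ±1 entries

Choose finitely many atoms $y_j$ of total mass at least $p-\varepsilon$. Let $E$ be the union of the intervals of radius $R\sqrt{1-t}$ about the points $\sqrt t\,y_j$. For a large fixed $R$, we have $\nu_t(E)\ge p-2\varepsilon$ and $\gamma(E)=O(\sqrt{1-t})$. Data processing gives
$$
\kappa(t)\ge\nu_t(E)\log\frac1{\gamma(E)}-\log2.
$$
Hence $\liminf_{t\uparrow1}\kappa(t)/J(t)\ge p$, and $\alpha_*(\nu)\le1/p$.

For symmetric ±1 entries it remains to prove $\kappa\le J$. Put $\lambda=t/(1-t)$, and let $I(\lambda)$ be the mutual information between $\xi$ and $\sqrt\lambda\,\xi+G$. Averaging (13) gives
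$$
\kappa(t)=J(t)+t/2-I(\lambda).
$$
The I–MMSE identity [13] says that $2I'(\lambda)$ is the mean posterior variance of $\xi$. Therefore
$$
2I'(\lambda)=\mathbb E\,\mathrm{sech}^2(\lambda+\sqrt\lambda\,G)\ge\big(\mathbb E\,\mathrm{sech}(\lambda+\sqrt\lambda\,G)\big)^2=e^{-\lambda}.
$$
For the last equality, a Gaussian shift and symmetry give
$$
\mathbb E\,\mathrm{sech}(\lambda+\sqrt\lambda\,G)=e^{-\lambda/2}\,\mathbb E\big[e^{\sqrt\lambda G}\,\mathrm{sech}(\sqrt\lambda\,G)\big]=e^{-\lambda/2}.
$$
Integrating, $2I(\lambda)\ge1-e^{-\lambda}\ge\lambda/(1+\lambda)=t$. This proves (b).

### 7.2 The tail criterion

We use $J(t)\ge t^2/4$ for all $t$, and $J(t)\le t^2/2$ for $t\le1/2$. Write $T=T(\nu)$. Constants $C$ in this subsection are absolute.

*Upper bound on the threshold.* Suppose that $\tau=\ell^4\mathbb P(|\xi|>\ell)/\log\ell\ge20$ for some $\ell\ge2$. Chebyshev's inequality gives $\tau\le\ell^2/\log\ell$, so $t=10\ell^{-2}\log\ell$ is at most $1/2$. The set $E=\{|y|>\sqrt t\,\ell\}$ satisfies $\gamma(E)\le\ell^{-5}$ and $\nu_t(E)\ge\frac12\mathbb P(|\xi|>\ell)$. The entropy inequality with test function $(\log\ell)\mathbf 1_E$ yields
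$$
\kappa(t)\ge\frac{\tau\log^2\ell}{2\ell^4}-\frac1{\ell^4}\ge\frac{\tau\log^2\ell}{4\ell^4}=\frac{\tau t^2}{400}.
$$
Thus $\alpha_*(\nu)\le200/T$ whenever $T>20$. This gives the upper bound in (c).

*Lower bound on the threshold.* Assume $T<\infty$. For $t\ge e^{-4}$ we have $\kappa(t)\le J(t)+t/2\le CJ(t)$. It therefore suffices to prove $\kappa(t)\le C(1+T)t^2$ for $t<e^{-4}$. Integrating the tail gives
$$
\mathbb E[\xi^2;|\xi|>r]\le\min\{1,\ CTr^{-2}\log r\},\qquad r\ge2.\tag{19}
$$
Put $\ell^2=\log(1/t)/(4t)$, so that $t^{-1}\le\ell^2\le t^{-2}$. Let $Y,Y'$ be independent copies of $\xi$ conditioned on $|\xi|\le\ell$, an event of probability at least $1/2$. Let $\mu$ be the law of $\sqrt t\,Y+\sqrt{1-t}\,G$. Convexity, (13) and (19) give
$$
\kappa(t)\le\mathrm{KL}(\mu\,|\,\gamma)+\tfrac t2\,\mathbb E[\xi^2;|\xi|>\ell]+J(t)\le\mathrm{KL}(\mu\,|\,\gamma)+C(1+T)t^2.
$$

By Jensen's inequality and Mehler's formula,
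$$
\mathrm{KL}(\mu\,|\,\gamma)\le\log\int\Big(\frac{d\mu}{d\gamma}\Big)^2d\gamma
=\log\mathbb E\Big[\frac1{\sqrt{1-t^2}}\exp\frac{2tYY'-t^2(Y^2+Y'^2)}{2(1-t^2)}\Big].
$$
Drop the negative term in the exponent. Then apply $e^z\le1+z+\frac12z^2e^{|z|}$ with $z=tYY'/(1-t^2)$, noting that $|z|\le t(Y^2+Y'^2)$. This gives
$$
\mathrm{KL}(\mu\,|\,\gamma)\le t^2+2t(\mathbb EY)^2+2t^2\big(\mathbb EY^2e^{tY^2}\big)^2.
$$
Since $\xi$ is centered, $(\mathbb EY)^2\le4/\ell^2\le4t$. Splitting at $Y^2=1/t$ and using $e^{t\ell^2}=t^{-1/4}$ gives
$$
\mathbb EY^2e^{tY^2}\le2e+2t^{-1/4}\min\{1,\ CTt\log(1/t)\}.
$$
The square of the right side is at most $C+CT\sqrt t\log(1/t)\le C(1+T)$. This proves the required estimate, and with it Theorem 2. ∎

## 8 Localization and first-order transitions

The Gaussian pressure has no corners. We show that the non-Gaussian pressure can leave it only through a jump in the largest coordinate of a Gibbs sample. Under (4), this jump changes the expected value of a single-pattern observable, which produces a corner.

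### 8.1 Differentiability of the Gaussian pressure

We argue as for the differentiability of the Parisi formula [20]. For $f,g\in C_c^\infty$, the second derivative of $z\mapsto\mathbb E\log\Lambda_m(e^{f+zg})$ is an expected variance, and so is at most $\|g\|_\infty^2$. Taking the infimum over $m$ shows that
$$
z\longmapsto P(f+zg)-\tfrac12\alpha\|g\|_\infty^2z^2
$$
is concave. On the other hand, $z\mapsto P(f+zg)$ is convex, being a limit of convex functions. Both properties extend to $f,g\in C_b$ by (8). Hence $P$ is continuously differentiable on each finite-dimensional subspace of $C_b$. With Theorem 1, this proves the first assertion of Theorem 3.

### 8.2 A gap in the coordinate sizes

In the rest of this section all entries have law $\nu$, and Gibbs averages are over the whole sphere.

**Lemma 8 (Coordinate gap).** *Let $f\in C_c^\infty$ with $\|f\|_{C^3}\le K$, and let $\delta\in(0,1]$ satisfy $8\alpha C_K\omega(\delta)<1$.*

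1. *For every $\varepsilon>0$, $\mathbb E\langle\mathbf 1\{\varepsilon\le|x_i|\le\delta\text{ for some }i\}\rangle\to0$.*
2. *Along any subsequence on which $\mathbb Ep_N^\nu(f)$ has a limit larger than $P(f)$, we have $\mathbb E\langle\mathbf 1\{\|x\|_\infty\le\delta\}\rangle\to0$.*

*Proof.* Fix $0<r\le\delta/2$ and let $E=\{r\le|x_1|\le2r\}$. Cover $E$ by the sets
$$
E\cap\{|x_i|\le\delta_k\text{ for all }i\notin I\cup\{1\}\},\qquad I\subset\{2,\dots,N\},\quad|I|=k.
$$
As in Proposition 6, passing to one such set costs $o(N)$. On that set, use Lemma 5 first on the columns outside $I\cup\{1\}$ and then on column 1. The two costs are at most $C_KM\omega(\delta_k)$ and $4C_KMr^2\omega(\delta)$.

Column 1 is now one of $N-k$ Gaussian columns. By Jensen's inequality and (9), the expected log integral over $E$ in this model is at most $Np^\nu_{N,k}(f)-Nr^2/2+O(1)$. Use the first inequality of (11), and let $k\to\infty$ after $N\to\infty$:
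$$
\limsup_{N\to\infty}\frac1N\big(\mathbb EF(X,f;E)-\mathbb EF(X,f)\big)\le r^2\big(4\alpha C_K\omega(\delta)-\tfrac12\big)<0.
$$
Applying (5) to both terms shows that $\mathbb E\langle\mathbf 1_E\rangle$ is exponentially small. A union bound over the $N$ coordinates and finitely many dyadic values of $r$ proves the first assertion.

For the second, Lemma 5 gives
$$
N^{-1}\mathbb EF(X,f;\{\|x\|_\infty\le\varepsilon\})\le P(f)+\alpha C_K\omega(\varepsilon)+o(1).
$$
For small $\varepsilon$ this is strictly below the assumed limit. By (5), the set $\{\|x\|_\infty\le\varepsilon\}$ has vanishing expected Gibbs mass along the subsequence. Combine this with the first assertion. ∎

If $K$ is small enough, $\delta=1$ is allowed, and the conclusion of the second assertion is then impossible. Hence $P_\nu(f)=P(f)$ for all $f\in C_c^\infty$ with $\|f\|_{C^3}$ sufficiently small.

### 8.3 An observable separating the phases

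Assume (4) and $\alpha>\alpha_*(\nu)$. By Theorem 1, fix $f\in C_c^\infty$ with $P_\nu(f)>P(f)$. Put $K=\|f\|_{C^3}+1$, choose $\delta$ as in Lemma 8, and let $k=\lfloor\delta^{-2}\rfloor$. For $b$ in the compact set
$$
\mathcal B=\{b\in\mathbb R^k:\ \|b\|_2\le1,\ \|b\|_\infty\ge\delta\},
$$
let $\mu_b$ be the law of $\sum_ib_i\xi_i+\sqrt{1-\|b\|_2^2}\,G$, where the $\xi_i$ are independent copies of $\xi$. We claim that there is a nonzero $g\in C_c^\infty$, $g\ge0$, such that
$$
\sup_{b\in\mathcal B}\mu_b(g)\le\tfrac12e^{-8K}\gamma(g)\qquad\text{or}\qquad\inf_{b\in\mathcal B}\mu_b(g)\ge2e^{8K}\gamma(g).\tag{20}
$$

Under the first alternative in (4), put $\theta=1/(2c)<1$ and $C_0=\mathbb Ee^{c\xi^2}$. Then $\mathbb Ee^{\lambda\xi}\le C_0e^{\theta\lambda^2/2}$ for all $\lambda$. Chernoff's bound gives
$$
\mu_b([R,\infty))\le C_0^ke^{-R^2/(2\theta')},\qquad\theta'=1-(1-\theta)\delta^2<1.
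$$
Let $g$ be a fixed bump translated into $[R,R+1]$. Then $\gamma(g)$ is at least a constant times $e^{-(R+1)^2/2}$, so a large $R$ gives the first inequality in (20).

Under the second alternative, $\mu_b(e^{y^2/4})=\infty$ for every $b\in\mathcal B$. To see this, condition on all summands except one with $b_i\ne0$. The continuous functions $b\mapsto\mu_b(\chi_Le^{y^2/4})$ therefore increase to infinity, and they do so uniformly by compactness. Meanwhile $\gamma(\chi_Le^{y^2/4})\le\sqrt2$. A large $L$ gives the second inequality.

Multiply $g$ by a positive constant so that $\|g\|_{C^3}\le1$.

### 8.4 The corner

For $z\in\mathbb R^2$ let $f_z=z_1f+z_2g$, and define
$$
U(z)=P_\nu(f_z),\qquad U_0(z)=P(f_z),\qquad\Omega=\{z:\ |z|\le1,\ U(z)>U_0(z)\}.
$$
Both functions are convex and Lipschitz, $U\ge U_0$, and $U_0$ is continuously differentiable. The set $\Omega$ contains $(1,0)$ and avoids a neighborhood of the origin. On the unit disc, $\|f_z\|_{C^3}\le K$.

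Fix $z\in\Omega$. Choose a subsequence along which $\mathbb Ep_N^\nu(f_z)\to U(z)$ and the gradients in $z$ converge to some $v$. By convexity at finite $N$, $v$ is a subgradient of $U$ at $z$.

By Lemma 8, with probability tending to one along this subsequence, a Gibbs sample $x$ has a coordinate larger than $\delta$ in absolute value and none with absolute value in $[\varepsilon,\delta]$. Its large coordinates, padded with zeros, form a vector $b\in\mathcal B$. Ordinary Lindeberg replacement of the other summands gives $|\mathcal L_x(g)-\mu_b(g)|\le\omega(\varepsilon)$. The derivative in $z_2$ at finite $N$ is $(M/N)\mathbb E\langle g(X_1\cdot x)\rangle$. Using (7) and letting $\varepsilon\downarrow0$, we obtain
$$
\alpha e^{-4K}\inf_{b\in\mathcal B}\mu_b(g)\le v_2\le\alpha e^{4K}\sup_{b\in\mathcal B}\mu_b(g).
$$
For Gaussian patterns $\mathcal L_x=\gamma$, so (7) gives
$$
\alpha e^{-4K}\gamma(g)\le\partial_2U_0(z)\le\alpha e^{4K}\gamma(g).
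$$
By (20), $|v-\nabla U_0(z)|\ge\frac12\alpha e^{-4K}\gamma(g)$. This positive bound is uniform over $z\in\Omega$.

Let $z^*\ne0$ be a point of $\overline\Omega$ nearest the origin. Taking limits along $\Omega$ gives a subgradient $v^*$ of $U$ at $z^*$ with $d=v^*-\nabla U_0(z^*)\ne0$. We have $U=U_0$ on the disc $|z|\le|z^*|$, and
$$
U(z)-U_0(z)\ge d\cdot(z-z^*)-o(|z-z^*|).
$$
Moving from $z^*$ into that disc shows that $d\cdot e\le0$ whenever $e\cdot z^*<0$. Thus $d=\lambda z^*$ for some $\lambda>0$.

Take $\phi=f_{z^*}$. The difference $P_\nu(\beta\phi)-P(\beta\phi)$ vanishes for $0\le\beta\le1$, and its right derivative at 1 is at least $\lambda|z^*|^2$. Since $P(\beta\phi)$ is differentiable, this proves Theorem 3. ∎

## 9 Ground states and operator norms

It remains to pass to zero temperature. If $\mathbb E\xi^4<\infty$, then $\|X\|_{\mathrm{op}}\le(2+\sqrt\alpha)\sqrt N$ with probability tending to one [23]. We work on this event, for both $\nu$ and $\gamma$.

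For $\phi\in C_c^\infty$, the energy $\sum_a\phi(X_a\cdot x)$ is then $C_\alpha\|\phi'\|_\infty N$-Lipschitz in $x$. A cap of radius $\delta\le1$ has measure at least $(\delta/3)^N$. Integrating over such a cap about a maximizer gives
$$
\frac{p_N^\nu(\beta\phi)}\beta\le\mathrm{GS}_N^\nu(\phi)\le\frac{p_N^\nu(\beta\phi)}\beta+C_\alpha\|\phi'\|_\infty\delta+\frac{\log(3/\delta)}\beta.\tag{21}
$$
For $\alpha\le\alpha_*(\nu)$, apply Theorem 1 and then let $\beta\to\infty$ and $\delta\downarrow0$. This proves the convergence in Corollary 4 for $\phi\in C_c^\infty$.

If $\phi$ is continuous and $o(y^2)$, there is $\tilde\phi\in C_c^\infty$ with $|\phi-\tilde\phi|\le\varepsilon(1+y^2)$. The operator norm bound shows that the two ground states differ by $O(\varepsilon)$, so the convergence extends to $\phi$. For the statement about norms, take $\phi(y)=|y|^r$. Then $\|X\|_{\ell_2\to\ell_r}^r=N\,\mathrm{GS}^\nu_N(\phi)$, and the choice $x=e_1$ bounds the Gaussian ground state away from zero with probability tending to one.

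Finally, let $\nu$ be uniform on $\{-1,1\}$ and let $\alpha>1$. Choose $\phi\in C_c^\infty$ with $0\le\phi\le1$, $\phi(\pm1)=1$ and $\|\phi'\|_\infty\le2/\varepsilon$, supported within distance $\varepsilon$ of $\{-1,1\}$. The vector $e_1$ gives $\mathrm{GS}_N^\nu(\phi)=M/N\to\alpha$.

For the Gaussian model, take $\beta=\log(1/\varepsilon)$ and $\delta=\varepsilon/\beta$ in (21). The annealed bound gives $P(\beta\phi)\le\alpha\log(1+2\varepsilon e^\beta)=\alpha\log3$. Hence, up to an error tending to zero in probability,
$$
\mathrm{GS}_N^\gamma(\phi)\le1+\frac{\alpha\log3+2C_\alpha+\log(3\beta)}\beta.
$$
For small $\varepsilon$ the right side is less than $\alpha$. This completes the proof of Corollary 4. ∎
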